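\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}[theorem]{Problem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\lb}{\mathfrak{c}}
\newcommand{\ub}{\mathfrak{C}}
\newcommand{\bfobs}{\boldsymbol{\varphi}}
\newcommand{\bfkappa}{\boldsymbol{\kappa}}
\newcommand{\bfchi}{\boldsymbol{\chi}}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfd}{\mathbf{d}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bfp}{\mathbf{p}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfx}{\mathbf{x}}
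\newcommand{\bfy}{\mathbf{y}}
\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\scpr}[1]{\langle #1\rangle}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A short proof of CNN expressivity for\\ parametric obstacle problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short, self-contained proof is given for the expressivity result of Eigel, Hei\ss{} and Sch\"utte: a convolutional neural network (CNN) with $O(h^{-1}\log\varepsilon^{-1})$ parameters maps the coefficient, forcing and obstacle of a discretized obstacle problem to its solution with relative accuracy $\varepsilon$, where $h$ is the mesh width.
The network follows a projected iteration with momentum, which contracts the error in an explicit quadratic norm. The contraction comes from a scalar inequality for the maximum and the expansion of one square.
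The iteration is represented exactly with ReLU and square activations, and a single limit yields the prescribed activation.
No result from optimization or from network approximation theory is used.
Two invalid estimates in the original argument are avoided, and the conventions that the original statement needs are made explicit.
\end{abstract}

\section{Introduction}
The obstacle problem is a basic model of a free boundary. It asks for the equilibrium $u$ of a membrane that is clamped along $\partial D$, loaded by a force $f$ and kept above an obstacle $\varphi$. For a diffusion coefficient $\kappa$, this means
\begin{equation}\label{eq:obstacle}
\begin{cases}
u\geq\varphi \quad\text{and}\quad -\nabla\cdot(\kappa\nabla u)\geq f &\text{in } D,\\
-\nabla\cdot(\kappa\nabla u)=f &\text{where } u>\varphi,\\
u=0 &\text{on }\partial D.
\end{cases}
\end{equation}
Theory and applications are treated in~\cite{friedman}. In uncertainty quantification, $\kappa$, $f$ and $\varphi$ depend on a high-dimensional parameter $\bfy$, and many instances of~\eqref{eq:obstacle} must be solved, see e.g.~\cite{BC,KSW}.

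Neural networks have been trained both on single instances~\cite{alphonse,zhao} and on the map from the obstacle to the solution~\cite{SS,ZW}. Schwab and Stein~\cite{SS} obtain expression rates by unrolling a projected fixed point iteration. For linear problems, Hei\ss, G\"uhring and Eigel~\cite{HGE} emulate a multigrid solver by a CNN, and D\"orich, Maier and Ullmer~\cite{DMU} derive complexity bounds for ReLU networks from the Richardson and conjugate gradient methods.

This work concerns the main result of Eigel, Hei\ss{} and Sch\"utte~\cite[Corollary~5.3]{EHS}, in which coefficient, forcing and obstacle are all inputs of a CNN. Their proof is the only earlier one known to us. It combines an energy estimate for the projected Richardson iteration, two lemmas on the iteration matrix, a lemma on maxima and four results imported from~\cite{HGE}. Two of its estimates fail, and the obvious repair gives a network size of order at least $h^{-2}$ instead of the stated $h^{-1}$, see Section~\ref{sec:richardson}.

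We keep the principle of unrolling a solver and choose a different solver. Its ingredients are known. Acceleration by momentum goes back to Polyak~\cite{polyak} and Nesterov~\cite{nesterov}, and Calder and Yezzi~\cite{CY} apply it to obstacle problems. Projecting an auxiliary sequence and then averaging follows Auslender and Teboulle~\cite{AT}. The scheme below is a close variant of the triple momentum method~\cite{VFL} in its proximal form~\cite{UTDT}. Such methods are usually analyzed with Lyapunov functions that involve values of the objective. For the obstacle problem a quadratic norm of the error suffices, much as for primal-dual methods~\cite{CP}, and the analysis takes a few lines.

Main contributions:
\begin{itemize}
\item The convergence analysis is reduced to one inequality, \eqref{eq:key}. It gives the energy norm estimate with a rate of order $h$ (Lemma~\ref{lem:contraction}).
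\item The CNN is obtained from an exact representation by one passage to the limit (Theorem~\ref{thm:cnn}). This replaces the lemma on maxima and the four imported results.
\item The expressivity result follows in Corollary~\ref{cor:main}, with the error constants, the class of activations and the dependence on $h$ stated in~\cite{EHS}. That statement tacitly needs data whose size lies in a fixed, arbitrarily wide range, and a normalization of the bounds on $\kappa$. It is false if either is simply dropped (Remark~\ref{rem:necessary}).
\end{itemize}
The entire proof consists of Lemma~\ref{lem:stencil} and Appendix~\ref{app:proofs}.

\section{Preliminaries}
We use the setting of the CNN constructions in~\cite{EHS,HGE}. The domain $D=(0,1)^2$ carries a uniform grid of $n\times n$ nodes, $n\geq3$, with width $h=(n-1)^{-1}$. All cells are cut into two triangles along parallel diagonals. The P1 hat functions $\lambda_i$ of the $N=(n-2)^2$ interior nodes span $V_h\subseteq H_0^1(D)$. A vector $\bfv\in\R^N$ is identified with $v_h=\sum_i\bfv_i\lambda_i$, and with the $n\times n$ image obtained by adding zeros at the boundary nodes.

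For each $\bfy\in\Gamma\subseteq\R^{\mathbb{N}}$ we are given a forcing $f\in L^2(D)$, an obstacle $\varphi$ with $\varphi\leq0$ on $\partial D$, and a coefficient with $0<\lb\leq\kappa\leq\ub$ on $\overline D$. The constants $\lb,\ub$ do not depend on $\bfy$, which is mostly omitted from the notation. Let $\bfkappa\in\R^{n\times n}$ hold the values of $\kappa$ at all nodes, let $\kappa_h$ be their piecewise linear interpolant, and let $\bfobs\in\R^N$ hold the values of $\varphi$ at the interior nodes. The stiffness matrix and the load vector are
\[
A_{ij}=\int_D\kappa_h\scpr{\nabla\lambda_i,\nabla\lambda_j}\dx,\qquad \bff_i=\int_D f\lambda_i\dx .
\]

The Euclidean norm is written $\abs{\cdot}$, the semidefinite order is written $\preceq$, and $\norm{\bfv}_S^2\coloneqq\scpr{\bfv,S\bfv}$ for $S\succeq0$. Of the dual norm we only need that $\abs{\scpr{\bff,\bfv}}\leq\norm{f}_{H^{-1}}\norm{\bfv}_{H^1}$. Following~\cite{EHS}, $c_{H^1},C_{H^1},C_{V_h}$ denote positive constants with
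\begin{equation}\label{eq:norms}
c_{H^1}\norm{\bfv}_A\leq\norm{\bfv}_{H^1}\leq C_{H^1}\norm{\bfv}_A,\qquad
\norm{\nabla v_h}_{L^2}\leq C_{V_h}\norm{v_h}_{L^2}
\end{equation}
for all $\bfv\in\R^N$ and $\bfy\in\Gamma$.

\section{Parametric obstacle problem}
The network is to approximate the solution of the following discretization of~\eqref{eq:obstacle}, which is~\cite[Problem~3.2]{EHS}. Inequalities and maxima of vectors are taken entry by entry.

\begin{problem}[Discrete obstacle problem]\label{prob:discrete}
Given $\bfy\in\Gamma$, determine $\bfu\in\R^N$ with
\begin{equation}\label{eq:lcp}
\bfu\geq\bfobs,\qquad A\bfu\geq\bff,\qquad (A\bfu-\bff)_i(\bfu-\bfobs)_i=0\quad\text{for all } i.
\end{equation}
\end{problem}

These are the optimality conditions for minimizing the strictly convex quadratic $\frac12\norm{\bfv}_A^2-\scpr{\bff,\bfv}$ over $\bfv\geq\bfobs$, so there is exactly one solution. Two standard properties of $A$ are needed.

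\begin{lemma}[Stencil and spectrum]\label{lem:stencil}
We have $8\lb h^2I\preceq A\preceq8\ub I$. At each interior node $i$,
\begin{equation}\label{eq:stencil}
(A\bfv)_i=\sum_{s\in\{(\pm1,0),(0,\pm1)\}}\bfa^s_i\,(\bfv_i-\bfv_{i+s}),
\end{equation}
where $\bfa^s$ is the convolution of $\bfkappa$ with a fixed $3\times3$ kernel.
\end{lemma}
\begin{proof}
A triangle has area $h^2/2$ and two axis-parallel legs of length $h$. Each leg $\{i,j\}$ therefore contributes $\frac12(\bfv_i-\bfv_j)^2$, times the mean of $\kappa_h$ on the triangle, to $\norm{\bfv}_A^2$. Hence $\norm{\bfv}_A^2=\sum a_{ij}(\bfv_i-\bfv_j)^2$, summed over the axis-parallel edges not contained in $\partial D$, where $a_{ij}$ is the mean of $\kappa_h$ on the two adjacent triangles. This mean is a fixed convex combination of four vertex values, which proves~\eqref{eq:stencil} with $\bfa_i^s=a_{i,i+s}$. It also gives $\lb A_1\preceq A\preceq\ub A_1$ for the five-point matrix $A_1$ belonging to $\kappa\equiv1$. The eigenvalues of $A_1$ are $4\sin^2(j\pi h/2)+4\sin^2(k\pi h/2)\in[8h^2,8]$ for $1\leq j,k\leq n-2$.
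\end{proof}

\section{Iterative solver}
Each step of a local solver costs a CNN a fixed number of parameters. We thus need a solver that reaches accuracy $\varepsilon$ in $O(h^{-1}\log\varepsilon^{-1})$ steps.

\subsection{Projected Richardson iteration}\label{sec:richardson}
This subsection explains the change of solver and is not used in the proof. The iteration in~\cite{EHS} is $\bfv\mapsto\max\{\bfv+\omega(\bff-A\bfv),\bfobs\}$ with $0<\omega\leq\sigma_{\max}(A)^{-1}$, started at $\bfobs$. Two difficulties arise already for $\kappa\equiv1$.

First, \cite[(4.2)]{EHS} treats $\max\{\cdot,\bfobs\}$ as nonexpansive in the energy norm. If $\bfobs$ is a checkerboard of zeros and ones, then the vectors $\mathbf 0,\mathbf 1\in\R^N$ have squared energy distance $4\sqrt N$, while that of their images is at least $4\lfloor N/2\rfloor$.

Second, let $\bff=0$ and let $-\bfobs$ be a positive eigenvector for the smallest eigenvalue $\sigma\leq2\pi^2h^2$ of $A$. Then $\bfu=0$ and the $k$-th iterate is $(1-\omega\sigma)^k\bfobs$. On fine grids this contradicts the factor $1-\omega$ in~\cite[Lemma~4.1]{EHS}. A contraction argument in the Euclidean norm does prove convergence. However, since $\omega\leq1/4$, the example shows that reducing the error by a factor $\varepsilon$ takes at least of order $h^{-2}\log\varepsilon^{-1}$ steps in any norm.

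\subsection{Projected momentum iteration}
Set
\[
\omega\coloneqq\frac1{16\ub},\qquad \theta\coloneqq\frac h2\sqrt{\frac{\lb}{\ub}},\qquad q\coloneqq1-\theta,\qquad B\coloneqq\omega A-\theta^2I .
\]
The three scalars are independent of $\bfy$, and $q\geq3/4$. Lemma~\ref{lem:stencil} says that $2\theta^2I\preceq\omega A\preceq\frac12I$, so
\begin{equation}\label{eq:B}
\tfrac12\omega A\preceq B\preceq qI .
\end{equation}
Starting from $\bfu^{(0)}\coloneqq\bfobs$ and $\bfp^{(0)}\coloneqq\theta\bfobs$, iterate
\begin{equation}\label{eq:iteration}
\begin{aligned}
\bfp^{(k+1)}&\coloneqq\max\bigl\{q\bfp^{(k)}+\omega\bff-B\bigl(q\bfu^{(k)}+\bfp^{(k)}\bigr),\ \theta\bfobs\bigr\},\\
\bfu^{(k+1)}&\coloneqq q\bfu^{(k)}+\bfp^{(k+1)}.
\end{aligned}
\end{equation}
The maximum acts only on the momentum $\bfp^{(k)}$. Its error can be measured in the Euclidean norm, which suits the maximum, while the error of $\bfu^{(k)}$ is measured in the energy-type norm $\norm{\cdot}_B$.

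\begin{lemma}[Contraction]\label{lem:contraction}
Let $\bfu$ solve Problem~\ref{prob:discrete}. Then $E_k\coloneqq\abs{\bfp^{(k)}-\theta\bfu}^2+\norm{\bfu^{(k)}-\bfu}_B^2$ satisfies $E_{k+1}\leq qE_k$. Consequently, for all $m\in\mathbb N$,
\[
\norm{\bfu^{(m)}-\bfu}_A^2\leq2q^m\norm{\bfobs-\bfu}_A^2 .
\]
\end{lemma}
Appendix~\ref{app:proofs} contains the proof.

\section{Convolutional neural network}
Our CNNs alternate multi-channel convolutions with an entrywise activation $\tau$, beginning and ending with a convolution. All convolutions have $3\times3$ kernels, stride one, zero padding and one bias per output channel. We write $\#\Psi$ for the total number of kernel entries and biases of $\Psi$, and read its output at the interior nodes. The admissible activations are those of~\cite[Assumption~5.1]{EHS}, for instance softplus.

\begin{assumption}[Activation function]\label{ass:tau}
The function $\tau:\R\to\R$ has two properties.
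\begin{enumerate}
\item It is three times differentiable near some point $x_0$ with $\tau''(x_0)\neq0$.
\item The ReLU $t_+\coloneqq\max\{t,0\}$ is a uniform limit on $\R$ of functions $t\mapsto c\,\tau(\alpha t+\beta)+c'$.
\end{enumerate}
\end{assumption}

\subsection{Expressivity}
The cost of emulating~\eqref{eq:iteration} depends only on the number of steps.

\begin{theorem}[CNN for the projected momentum iteration]\label{thm:cnn}
There is an absolute constant $C_0$ with the following property. For every $m\geq1$, every $\delta>0$ and every bounded set $X$ of inputs $(\bfkappa,\bff,\bfobs)$, some CNN $\Psi$ satisfies
\begin{enumerate}[label=(\roman*)]
\item $\norm{\Psi(\bfkappa,\bff,\bfobs)-\bfu^{(m)}}_{H^1}\leq\delta$ on $X$,
\item $\#\Psi\leq C_0m$.
\end{enumerate}
\end{theorem}

Together with Lemma~\ref{lem:contraction} this gives the main result. As in~\cite{EHS}, the error is measured relative to the size of the data,
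\[
R(\bfy)\coloneqq C_{H^1}^2\norm{f}_{H^{-1}}+\frac{C_{H^1}}{c_{H^1}}\norm{\bfobs}_{H^1}.
\]

\begin{corollary}[CNN for the solution map]\label{cor:main}
For all $\varepsilon,M>0$ there is a CNN $\Psi$ such that
\begin{enumerate}[label=(\roman*)]
\item for every $\bfy\in\Gamma$ with $R(\bfy)\leq M$, the solution $\bfu$ of Problem~\ref{prob:discrete} satisfies
\[
\norm{\Psi(\bfkappa,\bff,\bfobs)-\bfu}_{H^1}\leq\varepsilon\max\{R(\bfy),M^{-1}\},
\]
\item $\#\Psi\leq8C_0\bigl\lceil\sqrt{\ub/\lb}\;h^{-1}\log(1+\varepsilon^{-1})\bigr\rceil$, whatever the value of $M$.
\end{enumerate}
In particular, if $0<\inf_\Gamma R\leq\sup_\Gamma R<\infty$, then a CNN of this size has error at most $\varepsilon R(\bfy)$ for all $\bfy\in\Gamma$.
\end{corollary}
Both statements are proved in Appendix~\ref{app:proofs}.

\subsection{Relation to the original statement}
In~\cite[Corollary~5.3]{EHS} the error bound is $\varepsilon R(\bfy)$, and the size bound is
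\begin{equation}\label{eq:original}
\#\Psi\leq C\left\lceil\frac{\log\varepsilon^{-1}}{\abs{\log(1-(\ub C_{V_h})^{-1})}}\right\rceil
\end{equation}
with an absolute constant $C$. We have supplied the modulus in the denominator. Since the bound degenerates at $\varepsilon=1$, we read it for $\varepsilon\leq1/2$. The network in~\cite{EHS} also receives a second copy of $\bfobs$, which ours can ignore.

To recover~\eqref{eq:original}, normalize the bounds on $\kappa$ so that $\lb\ub\geq1$, enlarging $\ub$ if necessary. Inserting a hat function in~\eqref{eq:norms} shows that $C_{V_h}\geq\sqrt8/h$. As $\abs{\log(1-t)}\leq2t$ on $[0,1/2]$,
\[
\sqrt{\ub/\lb}\;h^{-1}\leq\tfrac12\ub C_{V_h}\leq\abs{\log(1-(\ub C_{V_h})^{-1})}^{-1}.
\]
Moreover $\log(1+\varepsilon^{-1})\leq2\log\varepsilon^{-1}$. So Corollary~\ref{cor:main} gives~\eqref{eq:original} with $C=16C_0$.

The condition $0<\inf R\leq\sup R<\infty$ is implicit in the proof in~\cite{EHS}, where a single network is chosen for a bounded set of inputs and for a tolerance proportional to $R(\bfy)$. It holds, for example, when $\bff$ and $\bfobs$ come from fixed data and are not both zero. Neither convention can be omitted.

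\begin{remark}[Need for the two conventions]\label{rem:necessary}
Let $\tau$ be softplus.
\begin{enumerate}[label=(\roman*)]
\item If either $\inf R=0$ or $\sup R=\infty$ is allowed, then there need not be a CNN of any size with error at most $\varepsilon R(\bfy)$ on $\Gamma$.
\item If the scale of $\lb,\ub$ is left free, then~\eqref{eq:original} holds for no absolute constant $C$.
\end{enumerate}
\end{remark}
The examples are given in Appendix~\ref{app:examples}.

\section{Conclusion}
The expressivity bound of~\cite{EHS} follows from a five-point stencil, one contraction estimate and one limit of activation functions. The momentum variable allows the maximum and the elliptic operator to be estimated in separate norms. This keeps the proof short and yields the factor $h^{-1}$, which the projected Richardson iteration cannot attain. The multigrid emulation and the numerical experiments of~\cite{EHS} are separate from this result and were not considered.

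\begin{thebibliography}{99}\small
\bibitem{alphonse} A.~Alphonse, M.~Hinterm\"uller, A.~Kister, C.~H. Lun, and C.~Sirotenko. A neural network approach to learning solutions of a class of elliptic variational inequalities. arXiv:2411.18565, 2024.
\bibitem{AT} A.~Auslender and M.~Teboulle. Interior gradient and proximal methods for convex and conic optimization. \emph{SIAM J. Optim.}, 16:697--725, 2006.
\bibitem{BC} C.~Bierig and A.~Chernov. Convergence analysis of multilevel Monte Carlo variance estimators and application for random obstacle problems. \emph{Numer. Math.}, 130:579--613, 2015.
\bibitem{CY} J.~Calder and A.~Yezzi. PDE acceleration: a convergence rate analysis and applications to obstacle problems. arXiv:1810.01066, 2018.
\bibitem{CP} A.~Chambolle and T.~Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. \emph{J. Math. Imaging Vision}, 40:120--145, 2011.
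\bibitem{DMU} B.~D\"orich, R.~Maier, and L.~Ullmer. Complexity bounds on neural networks for the solution of structured linear systems of equations. arXiv:2603.19043, 2026.
\bibitem{EHS} M.~Eigel, C.~Hei\ss, and J.~E. Sch\"utte. Multi-level neural networks for high-dimensional parametric obstacle problems. arXiv:2504.05026, 2025.
\bibitem{friedman} A.~Friedman. \emph{Variational Principles and Free-Boundary Problems}. Wiley, 1982.
\bibitem{HGE} C.~Hei\ss, I.~G\"uhring, and M.~Eigel. Multilevel CNNs for parametric PDEs. \emph{J. Mach. Learn. Res.}, 24(373):1--42, 2023.
\bibitem{KSW} R.~Kornhuber, C.~Schwab, and M.-W. Wolf. Multilevel Monte Carlo finite element methods for stochastic elliptic variational inequalities. \emph{SIAM J. Numer. Anal.}, 52:1243--1268, 2014.
\bibitem{LTR} H.~W. Lin, M.~Tegmark, and D.~Rolnick. Why does deep and cheap learning work so well? \emph{J. Stat. Phys.}, 168:1223--1247, 2017.
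\bibitem{nesterov} Y.~Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. \emph{Soviet Math. Dokl.}, 27:372--376, 1983.
\bibitem{pinkus} A.~Pinkus. Approximation theory of the MLP model in neural networks. \emph{Acta Numer.}, 8:143--195, 1999.
\bibitem{polyak} B.~T. Polyak. Some methods of speeding up the convergence of iteration methods. \emph{USSR Comput. Math. Math. Phys.}, 4(5):1--17, 1964.
\bibitem{SS} C.~Schwab and A.~Stein. Deep solution operators for variational inequalities via proximal neural networks. \emph{Res. Math. Sci.}, 9:36, 2022.
\bibitem{UTDT} M.~Upadhyaya, D.~Berg Thomsen, A.~Dieuleveut, and A.~B. Taylor. An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit. arXiv:2605.22929, 2026.
\bibitem{VFL} B.~Van Scoy, R.~A. Freeman, and K.~M. Lynch. The fastest known globally convergent first-order method for minimizing strongly convex functions. \emph{IEEE Control Syst. Lett.}, 2:49--54, 2018.
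\bibitem{zhao} X.~E. Zhao, W.~Hao, and B.~Hu. Two neural-network-based methods for solving elliptic obstacle problems. \emph{Chaos Solitons Fractals}, 161:112313, 2022.
\bibitem{ZW} C.~Zhu and F.~Wang. Fourier neural operators with least-squares readout refit for learning random obstacle-to-solution maps. arXiv:2606.29436, 2026.
\end{thebibliography}

\appendix
\section{Proofs of the expressivity results}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:contraction}]
If $\bfu^{(k)}=\bfu$ and $\bfp^{(k)}=\theta\bfu$, then the maximum in~\eqref{eq:iteration} is $\max\{\theta\bfu+\omega(\bff-A\bfu),\theta\bfobs\}$, which equals $\theta\bfu$ by~\eqref{eq:lcp}. So this pair is a fixed point.

Put $\bfd=\bfp^{(k)}-\theta\bfu$ and $\bfe=\bfu^{(k)}-\bfu$, and let $\bfd'$ and $\bfe'=q\bfe+\bfd'$ be the errors one step later. With $G\coloneqq qI-B\succeq0$, the first argument of the maximum differs from its value at the fixed point by $G\bfd-qB\bfe$. A function $g(t)=\max\{t,c\}$ has slopes in $[0,1]$, so $(g(s)-g(t))^2\leq(g(s)-g(t))(s-t)$. Summing this over the entries gives
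\begin{equation}\label{eq:key}
\begin{aligned}
2\abs{\bfd'}^2&\leq2\scpr{\bfd',G\bfd}-2q\scpr{\bfd',B\bfe}\\
&\leq\bigl(\norm{\bfd'}_G^2+\norm{\bfd}_G^2\bigr)+\bigl(\norm{\bfd'}_B^2+q^2\norm{\bfe}_B^2-\norm{\bfe'}_B^2\bigr),
\end{aligned}
\end{equation}
where the second line uses $\norm{\bfd'-\bfd}_G^2\geq0$ and the expansion of $\norm{q\bfe+\bfd'}_B^2$. Now $\norm{\bfd'}_G^2+\norm{\bfd'}_B^2=q\abs{\bfd'}^2\leq\abs{\bfd'}^2$ and $\norm{\bfd}_G^2\leq q\abs{\bfd}^2$, so $E_{k+1}\leq qE_k$.

Finally, $E_0=\omega\norm{\bfobs-\bfu}_A^2$ because $\theta^2I+B=\omega A$, and $E_m\geq\frac\omega2\norm{\bfu^{(m)}-\bfu}_A^2$ by~\eqref{eq:B}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cnn}]
First let each hidden channel use either $t_+$ or $t^2$ as its activation. By
\[
t=t_+-(-t)_+,\qquad \max\{s,t\}=t+(s-t)_+,\qquad 4st=(s+t)^2-(s-t)^2,
\]
one such layer can pass images on and form their entrywise maxima and products. The indicator of the interior nodes is $\bfchi=(K*\mathbf 1-8)_+$, where $K$ is the $3\times3$ kernel of ones and the constant image $\mathbf 1$ comes from a bias. The image $A\bfv$ is $\bfchi$ times the right-hand side of~\eqref{eq:stencil}. Hence one step of~\eqref{eq:iteration} updates the five images $(\bfkappa,\bff,\bfobs,\bfu^{(k)},\bfp^{(k)})$ by a fixed number of convolutions, products and maxima. It follows that $(\bfkappa,\bff,\bfobs)\mapsto\bfu^{(m)}$ is computed exactly by a network $\Phi$ with $O(m)$ layers of $O(1)$ channels, with absolute constants.

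Both activations are locally uniform limits of functions $\sum_{j=1}^3c_j\tau(\alpha_jt+\beta_j)$. For $t_+$ this is Assumption~\ref{ass:tau}, with $c'$ written as a multiple of a nonzero value of $\tau$. For $t^2$ we use the classical difference quotient (cf.~\cite{LTR,pinkus}): by Taylor's formula,
\[
\frac{\tau(x_0+\eta t)-2\tau(x_0)+\tau(x_0-\eta t)}{\eta^2\tau''(x_0)}\longrightarrow t^2\qquad(\eta\to0)
\]
uniformly for bounded $t$. Insert the $\nu$-th members of two such approximating sequences into $\Phi$. Each hidden channel becomes three, with $\alpha_j,\beta_j$ absorbed in the preceding convolution and $c_j$ in the following one. The result is a CNN $\Psi_\nu$ with activation $\tau$ and $\#\Psi_\nu\leq C_0m$.

Since $t_+$ and $t^2$ are continuous, induction over the layers of $\Phi$ shows that $\Psi_\nu(\bfx_\nu)\to\Phi(\bfx)$ whenever $\bfx_\nu\to\bfx$. Thus $\Psi_\nu\to\Phi$ uniformly on the compact set $\overline X$, in any norm on the finite-dimensional output space. Take $\Psi=\Psi_\nu$ with $\nu$ large.
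\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
By~\eqref{eq:lcp} we have $\scpr{A\bfu-\bff,\bfobs-\bfu}=0$. With~\eqref{eq:norms} this yields
\[
\norm{\bfobs-\bfu}_A^2=\scpr{A\bfobs-\bff,\bfobs-\bfu}\leq\bigl(c_{H^1}^{-1}\norm{\bfobs}_{H^1}+C_{H^1}\norm{f}_{H^{-1}}\bigr)\norm{\bfobs-\bfu}_A,
\]
so $C_{H^1}\norm{\bfobs-\bfu}_A\leq R(\bfy)$. Let $m\coloneqq\lceil4\theta^{-1}\log(1+\varepsilon^{-1})\rceil$. Then $q^{m/2}\leq e^{-\theta m/2}\leq(1+\varepsilon^{-1})^{-2}\leq\varepsilon/4$, and Lemma~\ref{lem:contraction} gives
\[
\norm{\bfu^{(m)}-\bfu}_{H^1}\leq\sqrt2\,q^{m/2}R(\bfy)\leq\tfrac\varepsilon2R(\bfy).
\]
The inputs with $R(\bfy)\leq M$ form a bounded set. Apply Theorem~\ref{thm:cnn} to this set with $\delta=\varepsilon/(2M)$. The triangle inequality gives~(i), and $4\theta^{-1}=8\sqrt{\ub/\lb}\,h^{-1}$ gives~(ii).
\end{proof}

\section{Examples for Remark~\ref{rem:necessary}}\label{app:examples}
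(i) Take $N=1$, $\varphi=0$, a constant coefficient $\kappa\in[1,2]$ and a constant forcing with $\bff=t\in\R$. Then $\bfu=t_+/(4\kappa)$ and $R$ is proportional to $\abs t$. The error bound becomes $\abs{\Psi(\kappa,t)-t_+/(4\kappa)}\leq c\varepsilon\abs t$ for a fixed $c>0$. Let $c\varepsilon<1/16$. A softplus CNN is differentiable and globally Lipschitz. If the bound held for all small $\abs t>0$, then $\Psi(1,0)=0$ and $\partial_t\Psi(1,0)$ would lie within $c\varepsilon$ of both $0$ and $1/4$. If it held for all large $t$, then $\Psi(1,t)-\Psi(2,t)\geq(1/8-2c\varepsilon)t$ would be unbounded. Both are impossible.

\medskip\noindent
(ii) Take $\kappa\equiv\lb=\ub=s$ and $\varphi=0$. Let the load vectors be $\mathbf 1$ and the $N$ vectors obtained by doubling one of its entries. Since $A_1^{-1}$ has positive entries, $\bfu=s^{-1}A_1^{-1}\bff$, and each doubling changes every entry of $\bfu$. With the optimal constant $C_{H^1}$, both $\bfu$ and $R$ are proportional to $s^{-1}$. So for some $\varepsilon\in(0,1/2]$ that does not depend on $s$, the error bound forces each interior output entry to depend on all $N$ entries of $\bff$. If $sC_{V_h}>1$ is close enough to $1$, the right-hand side of~\eqref{eq:original} equals $C$. But an output entry of a CNN with at most $C$ parameters depends on a number of input entries that is bounded in terms of $C$. This is a contradiction for large $N$.

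\end{document}
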